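\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Stagnation and Optimal Rates in Relaxed Greedy Training of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed greedy (Frank--Wolfe) algorithm builds a shallow network one neuron at a time and never refits its weights. Its classical guarantee on the Barron ball is $n^{-1/2}$, while the best networks with $n$ ReLU$^k$ neurons in dimension $d$ reach $n^{-1/2-(2k+1)/(2d)}$. We ask whether relaxed training can close this gap. In its classical form it cannot: in every dimension, and on balls of arbitrarily small radius, both line search and log-concave schedules leave a worst-case error of order at least $n^{-1/2}$. If the residual is filtered before each neuron is selected, however, the optimal rate is attained on every ball of radius less than one, without logarithmic loss. The step sizes are fixed in advance and the outer weights have $\ell^1$ norm at most one. The same method attains the metric entropy rate for general dictionaries. For $d>2k+1$, the step sizes $1/m$ give the optimal rate at every iteration. For $d<2k+1$, no single run can do so.
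\end{abstract}

\tableofcontents

\section{Introduction}

Greedy training of shallow networks goes back to Jones \cite{jones} and Barron \cite{barron}. One finds a neuron that is well correlated with the residual and averages it into the current network. This scheme is the relaxed greedy algorithm of approximation theory \cite{dt} and the Frank--Wolfe method of convex optimization \cite{fw,jaggi}. It is used for convex neural networks \cite{bach} and in neural solvers for differential equations \cite{shjhx}. For a target in the convex hull of the neurons, its error after $n$ steps is $O(n^{-1/2})$.

Better networks exist \cite{makovoz,matousek,sx-sharp}. For the ReLU$^k$ activation in dimension $d$, the optimal exponent is $\frac12+\frac{2k+1}{2d}$. Siegel and Xu \cite{sx-oga} proved that the orthogonal greedy algorithm attains it, and more generally that this algorithm converges at the rate given by the metric entropy of the convex hull. It refits all coefficients at each step, and their $\ell^1$ norm is not controlled. Siegel and Xu asked whether a greedy algorithm with $\ell^1$-bounded coefficients can reach the same rates. For the relaxed algorithm, which is the natural candidate, we know of neither a better bound than $n^{-1/2}$ on the Barron ball nor a matching lower bound in fixed dimension.

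We first fix the notation. A dictionary is a compact symmetric subset $\D$ of a real Hilbert space $H$. We write $\A$ for its closed convex hull and put
\[
\|u\|_\A=\inf\{t>0:u\in t\A\},\qquad \|v\|_*=\max_{g\in\D}\ip vg ,
\]
so that $|\ip uv|\le\|u\|_\A\|v\|_*$. A \emph{relaxed scheme} for a target $f$ starts from $f_0\in\D\cup\{0\}$ and sets
\begin{equation}\label{eq:update}
f_m=(1-\lambda_m)f_{m-1}+\lambda_mg_m,\qquad r_m=f-f_m,
\end{equation}
with $g_m\in\D$ and $\lambda_m\in[0,1]$. In \emph{line search}, $\lambda_m$ minimizes $\|r_m\|$ over $[0,1]$. A \emph{prescribed schedule} is described by positive weights $a_1,a_2,\dots$ through
\[
A_m=a_1+\dots+a_m,\qquad \lambda_m=\frac{a_m}{A_m},\qquad\text{so that}\qquad f_m=\frac1{A_m}\sum_{i=1}^m a_ig_i .
\]
Equal weights give $\lambda_m=1/m$.\footnote{We follow the Frank--Wolfe convention $\lambda_1=1$. In \cite{dt} the first step is an orthogonal projection instead.} We compare two ways of selecting the atoms.

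\medskip\noindent
\textbf{Relaxed Greedy Algorithm (RGA).} At step $m\ge1$, take $g_m\in\D$ maximizing $\ip{r_{m-1}}g$ and apply \eqref{eq:update}.

\medskip\noindent
\textbf{Filtered Relaxed Greedy Algorithm (FRGA).} At step $m\ge1$, take $g_m\in\D$ maximizing $\ip{Q_mr_{m-1}}g$, where $Q_m$ is a positive semidefinite operator called the filter, and apply \eqref{eq:update}.

\medskip
Both algorithms make one call per step to the same maximization oracle. Neither discards an atom or changes the relative weights of earlier atoms.

Our main example is the network dictionary of \cite{bach}. Let $d\ge1$ and $k\ge0$ be integers, and let $H=L^2(\Sd)$ with the uniform probability measure. Put
\[
g_\theta(x)=c_{d,k}\,(\theta\cdot x)_+^k,\qquad \D_k=\{\pm g_\theta:\theta\in\Sd\},
\]
where $\|g_\theta\|=1$ and $t_+^0=\mathbf 1_{t>0}$. By homogeneity, Gaussian inputs in $\mathbb R^{d+1}$ give the same geometry. The set $\A$ is then the Barron, or variation, ball.

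The question of this paper is whether a relaxed scheme can beat $n^{-1/2}$ uniformly over such a ball, and by how much. The answer has three parts.

First, the RGA cannot beat $n^{-1/2}$ with any of the usual schedules, and line search cannot do so with any choice of atoms. Second, the FRGA with a schedule tuned to the horizon $n$ attains the optimal rate for $\D_k$, and the entropy rate for general dictionaries. Since $f_n$ is a convex combination of atoms, this answers the question of \cite{sx-oga}, with coefficients that do not depend on the target. Third, when one run must be accurate at all iterations, the best exponent for $\D_k$ is $\min\{1,\frac12+\frac{2k+1}{2d}\}$. The FRGA with $\lambda_m=1/m$ attains it for $d>2k+1$ and comes arbitrarily close otherwise.

Section~\ref{sec:main} contains these results and their proofs. Section~\ref{sec:related} compares them with earlier methods, and Section~\ref{sec:discussion} discusses their scope. Three lemmas on the geometry of the dictionary are proved in Appendix~\ref{app}.

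\section{Main theoretical results}\label{sec:main}

We begin with the negative result. The weights are \emph{log-concave} if $a_{m+1}/a_m$ is nonincreasing. This holds for $\lambda_m=\ell/(m+\ell-1)$ with $\ell\ge1$, and hence for $1/m$ and $2/(m+1)$. It also holds for $\lambda_m=m^{-\alpha}$ with $0<\alpha\le1$, and for the decaying weights $a_m=(n+1-m)^b$ with $b\ge0$. In all these cases $\max_{m\le n}a_m/A_n\to0$.

\begin{theorem}\label{thm:lower}
Let $\D=\D_k$, $0<\rho\le1$ and $n\ge1$. Consider one of the following methods.
\begin{enumerate}
\item[(a)] The RGA with log-concave weights satisfying $\max_{m\le n}a_m\le\rho A_n/4$. It starts from a given atom or, if the weights are nonincreasing, possibly from $0$.
\item[(b)] A relaxed scheme with line search, started from $0$, with any rule for choosing the atoms.
\end{enumerate}
Then there is a target with $\|f\|_\A\le\rho$ such that
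\[
\|f-f_n\|\ge c\,\rho\,n^{-1/2},
\]
where $c>0$ depends only on $d$ and $k$.
\end{theorem}

\begin{proof}
Fix $e\in\Sd$. By Lemma~\ref{lem:test}(b), there is $c_0\in(0,1]$ such that for each $\eta\in(0,c_0]$ some $\varphi\in H$ satisfies
\begin{equation}\label{eq:phi}
\|\varphi\|_\A\le1,\quad \|\varphi\|_*\le\eta,\quad c_0\eta\le\|\varphi\|^2\le\eta,\quad
\ip\varphi{g_\theta}=0\ \text{ if }\ \theta\cdot e\ge\tfrac12 .
\end{equation}
In both cases we bound the total step size that is spent on $\varphi$, and then test the residual against $\varphi$. Bern\'a \cite{berna} uses such a passage from accumulated step size to a residual bound, through a dual vector, for summable schedules.

\medskip\noindent\textbf{Case (a).}
By symmetry we may assume $f_0=y_0g_e$ with $y_0\in\{-1,0\}$. Normalize $A_n=1$ and put $\tau=c_0\rho/4$. Let $t$ be the last index in $\{1,\dots,n\}$ with $a_t\ge\tau/n$. Then $A_t\ge1-\tau\ge3/4$, so $t\ge2$ and $A_{t-1}\ge1/2$. Define
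\[
y_m=\frac1{A_m}\sum_{i=1}^m(-1)^{i-1}a_i\quad(m\ge1),\qquad
\zeta_i=\frac{a_{i+1}-a_i}{a_{i+1}+a_i}\in(-1,1).
\]
Log-concavity says that $(\zeta_i)$ is nonincreasing. Grouping terms in pairs shows that $y_{2j+1}$ is the running mean of $1,\zeta_2,\dots,\zeta_{2j}$ with weights $a_1,\ a_2+a_3,\dots$. Likewise, $y_{2j}$ is the running mean of $-\zeta_1,\dots,-\zeta_{2j-1}$ with weights $a_1+a_2,\ a_3+a_4,\dots$. Hence
\begin{equation}\label{eq:nested}
y_0\le y_2\le y_4\le\cdots,\qquad y_1\ge y_3\ge y_5\ge\cdots .
\end{equation}
When $y_0=0$, the first inequality uses $a_2\le a_1$.

The superlevel sets of $(a_i)$ are intervals, so each alternating sum above has modulus at most $\max_ia_i\le\rho/4$. Thus $|y_{t-1}|,|y_t|\le\rho/2$. Moreover,
\[
(-1)^{t-1}(y_t-y_{t-1})=\lambda_t\bigl(1-(-1)^{t-1}y_{t-1}\bigr)\ge\frac{\tau}{2n}.
\]
Let $\beta=(y_{t-1}+y_t)/2$. Then $|\beta|\le\rho/2$, and \eqref{eq:nested} gives
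\begin{equation}\label{eq:margin}
(-1)^m(\beta-y_m)\ge\frac\tau{4n},\qquad 0\le m\le t .
\end{equation}

The function $\theta\mapsto\ip{g_\theta}{g_e}$ is continuous, takes values in $[0,1]$, and equals $1$ only at $e$. It is therefore at most $1-c_1$ on $\{\theta\cdot e\le1/2\}$, for some $c_1=c_1(d,k)\in(0,1]$. Take
\[
\eta=\frac{c_0c_1}{16n},\qquad f=\beta g_e+\frac\rho2\,\varphi .
\]
Then $\|f\|_\A\le\rho$ and $\rho\eta/2=c_1\tau/(8n)$.

We claim that $f_m=y_mg_e$ for $0\le m\le t$. Suppose this holds for some $m<t$. If $\theta\cdot e\ge1/2$, then $\ip{r_m}{g_\theta}=(\beta-y_m)\ip{g_e}{g_\theta}$. For the other $\theta$, \eqref{eq:margin} gives
\[
|\ip{r_m}{g_\theta}|\le(1-c_1)|\beta-y_m|+\frac{c_1\tau}{8n}<|\beta-y_m| .
\]
The unique greedy choice is therefore $g_{m+1}=(-1)^mg_e$, and the claim follows.

Consequently $f_n=A_ty_tg_e+u$ with $\|u\|_\A\le1-A_t\le\tau$. Since $\ip\varphi{g_e}=0$,
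\[
\ip{r_n}\varphi\ge\frac\rho2\|\varphi\|^2-\tau\eta\ge\frac\rho4\|\varphi\|^2 .
\]
Hence $\|r_n\|\ge\frac\rho4\sqrt{c_0\eta}$, as required.

\medskip\noindent\textbf{Case (b).}
Take $\eta=c_0^2/(16n)$ and $f=\rho\varphi$. The point $f_m$ is the projection of $f$ onto a segment containing $f_{m-1}$, so
\[
\|r_m\|^2+\|f_m-f_{m-1}\|^2\le\|r_{m-1}\|^2 .
\]
In particular $\|f_m\|\le2\|f\|\le1/2$ for all $m$, and so $\|f_m-f_{m-1}\|=\lambda_m\|g_m-f_{m-1}\|\ge\lambda_m/2$. Summing over $m$ and using Cauchy--Schwarz,
\[
\|f_n\|_\A\le\sum_{m=1}^n\lambda_m\le2\sqrt n\,\|f\|\le\frac{c_0\rho}2 .
\]
Therefore $\ip{r_n}\varphi\ge\rho\|\varphi\|^2-c_0\rho\eta/2\ge\rho\|\varphi\|^2/2$, and $\|r_n\|\ge\frac\rho2\sqrt{c_0\eta}$.
\end{proof}

The schedule $2/(m+1)$ started from $0$ is covered by the same argument. There $y_m=1/m$ for odd $m$ and $y_m\le0$ for even $m$, so \eqref{eq:margin} holds with $t=n$ and $\beta=1/(2n)$.

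We now turn to the filtered algorithm. Let $\mathcal N(t)$ be the least number of closed balls of radius $t$ that cover $\A$. We call a pair $(\D,p)$ \emph{admissible} if $0<p<2$ and either
\begin{equation}\label{eq:entropy}
\log_2\mathcal N(t)\le Kt^{-p}\qquad\text{for some $K$ and all }t>0,
\end{equation}
or
\begin{equation}\label{eq:pk}
\D=\D_k\qquad\text{and}\qquad \frac1p=\frac12+\frac{2k+1}{2d}.
\end{equation}
We list the second case separately because its filters are explicit.

For a prescribed schedule, let $w_0=0$ and $w_m=A_mr_m$. If $\|f\|_\A\le1-\delta$, the FRGA satisfies
\begin{equation}\label{eq:key}
w_m=w_{m-1}+a_m(f-g_m),\qquad \ip v{f-g_m}\le-\delta\|v\|_*
\end{equation}
for every nonnegative multiple $v$ of $Q_mr_{m-1}$. Indeed, $\ip v{g_m}=\|v\|_*$ and $\ip vf\le(1-\delta)\|v\|_*$.

\begin{theorem}\label{thm:horizon}
Let $(\D,p)$ be admissible, $0<\delta<1$ and $n\ge1$. Use the weights
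\[
a_m=(n+1-m)^{2/p-1},\qquad 1\le m\le n .
\]
There are filters $Q_1,\dots,Q_n$, independent of the target, such that the FRGA satisfies
\[
\|f-f_n\|\le C\,\delta^{1-2/p}\,n^{-1/p}\qquad\text{whenever }\|f\|_\A\le1-\delta .
\]
The constant $C$ depends only on $\D$ and $p$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:design} provides $C_0>0$ and positive semidefinite operators $S(M)$, $M>0$, with
\begin{align}
\ip v{S(M)v}&\le4M\|v\|_*^2,\label{eq:S1}\\
S(tM)&\preceq t^2S(M)\qquad(t\ge1),\label{eq:S2}\\
\ip u{(I+S(M))^{-1}u}&\le C_0M^{p/2-1}\|u\|_\A^2 .\label{eq:S3}
\end{align}
Put $B=2^{8/p}$, and define $\mu,E>0$ by
\[
4C_0B^3n\,\mu^{p/2}=\delta^2,\qquad E^2=4C_0n\,\mu^{p/2-1}.
\]
Then $B^{3/2}E\sqrt\mu=\delta$. The filters are
\[
Q_m=(I+S_m)^{-1},\qquad S_m=S\bigl(\mu\,(n+1-m)^{4/p}\bigr).
\]
We prove by induction that $\Phi_m:=\ip{w_m}{Q_mw_m}\le mE^2/n$.

Write $j=n+1-m$. Since $\|f-g_m\|_\A\le2$, inequality \eqref{eq:S3} gives
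\begin{equation}\label{eq:source}
a_m^2\ip{f-g_m}{Q_m(f-g_m)}\le4C_0\,j^{4/p-2}\bigl(\mu j^{4/p}\bigr)^{p/2-1}=\frac{E^2}n .
\end{equation}
As $w_0=0$, this settles the case $m=1$.

Let $m\ge2$, and put $w=w_{m-1}$ and $v=Q_mw$. We first estimate the cost of changing the filter. By \eqref{eq:S2},
\[
S_{m-1}\preceq(1+\kappa)S_m,\qquad\text{where }\ 1+\kappa=(1+1/j)^{8/p}.
\]
We have $1+\kappa\le B$ and, by convexity, $\kappa\le B/j$. In particular $Q_m\preceq BQ_{m-1}$, and the induction hypothesis yields
\[
\ip v{S_mv}\le\ip v{(I+S_m)v}=\ip w{Q_mw}\le BE^2 .
\]
By \eqref{eq:S1}, the same quantity is at most $4\mu j^{4/p}\|v\|_*^2$. The geometric mean of the two bounds gives
\[
\kappa\ip v{S_mv}\le2B^{3/2}E\sqrt\mu\;j^{2/p-1}\|v\|_*=2\delta a_m\|v\|_* .
\]
Now $\Phi_{m-1}$ is the maximum of $2\ip wz-\ip z{(I+S_{m-1})z}$ over $z\in H$. Taking $z=v$,
\begin{equation}\label{eq:switch}
\Phi_{m-1}\ge\ip w{Q_mw}-\kappa\ip v{S_mv}\ge\ip w{Q_mw}-2\delta a_m\|v\|_* .
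\end{equation}
The greedy step pays for this cost. By \eqref{eq:key}, \eqref{eq:source} and \eqref{eq:switch},
\[
\Phi_m\le\ip w{Q_mw}-2\delta a_m\|v\|_*+\frac{E^2}n\le\Phi_{m-1}+\frac{E^2}n ,
\]
which completes the induction.

Finally, $\mu\le C$, so \eqref{eq:S1} gives $\|S_n\|\le4\mu\max_{g\in\D}\|g\|^2\le C$. Hence $\|w_n\|^2\le C\Phi_n\le CE^2$. Since $E\le C\delta(n/\delta^2)^{1/p}$ and $A_n\ge\frac p2n^{2/p}$, the bound for $r_n=w_n/A_n$ follows.
\end{proof}

For $\D_k$ and large $n$, the weights of Theorem~\ref{thm:horizon} fall under Theorem~\ref{thm:lower}(a), so the schedule alone does not produce the gain. By Theorem~\ref{thm:lower}(b), the filters do not produce it under line search either.

The next theorem keeps the classical step sizes $1/m$ and needs no horizon. Its filter splits the residual into bands and emphasizes those in which the residual is currently large.

\begin{theorem}\label{thm:anytime}
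Let $(\D,p)$ be admissible and $\max\{p,1\}<p'<2$. There is a rule that computes $Q_m$ from $m$ and $r_{m-1}$ such that the FRGA with $\lambda_m=1/m$ satisfies
\[
\|f-f_m\|\le C\,m^{-1/p'}\qquad\text{for all }m\ge1
\]
whenever $\|f\|_\A\le1-\delta$ with $\delta>0$. The constant depends only on $\D$, $p$, $p'$ and $\delta$, and the rule does not depend on $\delta$. In case \eqref{eq:pk} with $d>2k+1$, one can take $p'=p$.
\end{theorem}

\begin{proof}
We write $p$ for $p'$, so that $1<p<2$. By Lemma~\ref{lem:bands}, there are mutually orthogonal projections $P_0,P_1,\dots$, whose sum fixes every element of $\A$, such that
\begin{equation}\label{eq:JB}
\|P_ju\|\le C2^{-j(1-p/2)}\|u\|_\A,\qquad \|P_jv\|\le C2^j\|v\|_* .
\end{equation}
Put
\[
\varepsilon=\tfrac14\min\{p-1,\,2-p\},\qquad q=\frac{2p}{p-1}>4,\qquad
\omega_{j,m}=\max\bigl\{2^{-\varepsilon j},\,2^{\varepsilon j}m^{-2\varepsilon/p}\bigr\}.
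\]
The filter and the potential are
\[
Q_m=\sum_{j\ge0}\omega_{j,m}^q\|P_jr_{m-1}\|^{q-2}P_j,\qquad
\Psi_m=\sum_{j\ge0}\omega_{j,m}^q\|P_jw_m\|^q,\qquad\Psi_0=0 .
\]
Since $\omega_{j,m}\le2^{\varepsilon j}$ and $2\varepsilon\le1-p/2$, \eqref{eq:JB} shows that $Q_m$ is bounded and $\Psi_m$ is finite.

Fix $m$ and set
\[
N=m^{1/p},\qquad R_m=N^{p-1-\varepsilon},\qquad z_j=\frac{2^j}N,\qquad h_j=\max\{z_j,1/z_j\}^\varepsilon .
\]
Then $\omega_{j,m}=N^{-\varepsilon}h_j$ and $\sum_j1/h_j\le C$. Also put
\[
x_j=\omega_{j,m}\|P_jw_{m-1}\|,\qquad b_j=\omega_{j,m}2^{-j(1-p/2)},\qquad
v=\sum_j\omega_{j,m}^q\|P_jw_{m-1}\|^{q-2}P_jw_{m-1}.
\]
The vector $v$ is a nonnegative multiple of $Q_mr_{m-1}$. Since $\omega_{j,m}$ is nonincreasing in $m$, we have $\sum_jx_j^q\le\Psi_{m-1}$.

In a Hilbert space, Taylor's formula gives
\[
\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}\ip xy+C_q\bigl(\|x\|^{q-2}\|y\|^2+\|y\|^q\bigr).
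\]
We apply it in each band. Using \eqref{eq:key}, the first part of \eqref{eq:JB} and $\sum_jb_j^q\le C$, we get
\begin{equation}\label{eq:taylor}
\Psi_m\le\Psi_{m-1}-q\delta\|v\|_*+C\sum_jb_j^2x_j^{q-2}+C .
\end{equation}
A direct computation gives $b_j^2=(R_m^2/m)\,h_j^2z_j^{p-2}$. The second part of \eqref{eq:JB} gives $\|v\|_*\ge c\,2^{-j}\omega_{j,m}x_j^{q-1}$ for every $j$. Summing these inequalities with the weights $1/h_j$,
\[
\|v\|_*\ge cN^{-\varepsilon}\sum_j2^{-j}x_j^{q-1}=c\,\frac{R_m}m\sum_j\frac{x_j^{q-1}}{z_j}.
\]
Thus \eqref{eq:taylor} becomes
\begin{equation}\label{eq:drift}
\Psi_m\le\Psi_{m-1}+\frac{R_m}m\sum_j\frac{x_j^{q-2}}{z_j}\Bigl(CR_mh_j^2z_j^{p-1}-c\,x_j\Bigr)+C .
\end{equation}

If $z_j\le1$, the $j$th summand is positive only when $x_j\le CR_mz_j^{p-1-2\varepsilon}$. It is therefore at most
\[
CR_m^{q-1}z_j^{(q-1)(p-1-2\varepsilon)-1}.
\]
The exponent of $z_j$ is positive, because $(q-1)(p-1-2\varepsilon)\ge(q-1)(p-1)/2=(p+1)/2$. If $z_j>1$, the summand is at most
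\[
CR_m\Psi_{m-1}^{1-2/q}z_j^{p-2+2\varepsilon},
\]
and here the exponent of $z_j$ is negative. Both geometric sums are bounded independently of $m$. Moreover $R_m^q/m\ge1$, since $q(p-1-\varepsilon)\ge3p/2$. Hence \eqref{eq:drift} gives
\[
\Psi_m\le\Psi_{m-1}+\frac Cm\Bigl(R_m^q+R_m^2\Psi_{m-1}^{1-2/q}\Bigr).
\]
Since $R_m$ is a positive power of $m$, summation shows that $X=\max_{i\le m}\Psi_i$ satisfies $X\le C(R_m^q+R_m^2X^{1-2/q})$. It follows that $\Psi_m\le CR_m^q$. Therefore
\[
\|w_m\|\le\sum_j\|P_jw_m\|\le C\sum_j\frac{R_m}{\omega_{j,m}}=CN^{p-1}\sum_j\frac1{h_j}\le C\,m^{1-1/p}.
\]
Dividing by $A_m=m$ finishes the proof.
\end{proof}

For networks, the exponents in the last two theorems cannot be improved. Part (a) below is the usual bump-function argument from quadrature theory. Part (b) adapts the stagnation argument for summable step sizes in \cite{berna}.

\begin{proposition}\label{prop:sharp}
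Assume \eqref{eq:pk} and let $0<\rho<1$.
\begin{enumerate}
\item[(a)] For every $n\ge1$, some $f$ with $\|f\|_\A\le\rho$ is at distance at least $c(d,k)\rho\,n^{-1/p}$ from every linear combination of $n$ atoms.
\item[(b)] There is a smooth $f$ with $\|f\|_\A\le\rho$ such that every relaxed scheme, with any atoms and any step sizes, satisfies $\sum_m\|f-f_m\|=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the operator $T$, the number $s=d/p$ and the test functions of Appendix~\ref{app}.

(a) Choose $2n$ disjoint caps of radius $h\asymp n^{-1/d}$ in an open hemisphere, with centers $\theta_i$, and let $f=\frac\rho{2n}\sum_ig_{\theta_i}$. Let $F$ be a combination of $n$ atoms. There are $n$ caps such that neither the cap nor its antipode contains a direction used by $F$. Place a smooth bump, equal to $1$ at the center, in each of these caps, and extend by parity to a test function $V$. Its derivatives of order $r$ are $O(h^{-r})$, so $\|V\|_{H^s}\le Ch^{-s}$. The vector $v$ of Lemma~\ref{lem:test}(a) satisfies $\ip{f-F}v=\rho/2$ and $\|v\|\le Cn^{1/p}$, which proves the claim.

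(b) Let $u$ be a spherical harmonic of degree $k+1$ with $\|u\|_{L^1}=\rho$, and let $f=Tu$. Then $\|f\|\le\|f\|_\A\le\rho<1$. Suppose that $\sum_m\|r_m\|<\infty$. We have
\[
\lambda_m\|g_m-f_{m-1}\|\le\|r_m\|+\|r_{m-1}\|,\qquad \liminf_m\|g_m-f_{m-1}\|\ge1-\rho,
\]
so $\sum_m\lambda_m<\infty$. Fix $m_0$ with $\sum_{m>m_0}\lambda_m\le\rho/4$.

There is a test function $V$ with $|V|\le1$ and $\int uV\ge\rho/2$ that vanishes at the finitely many directions used by $f_{m_0}$. One can take $\tanh(Lu)$ with $L$ large, multiplied by an even cutoff. The corresponding $v$ satisfies $\ip fv\ge\rho/2$, while \eqref{eq:update} gives $|\ip{f_m}v|\le\rho/4$ for all $m\ge m_0$. Thus $\|r_m\|\ge\rho/(4\|v\|)$ for all $m\ge m_0$, a contradiction.
\end{proof}

By (b), no single run has error $O(m^{-\gamma})$ with $\gamma>1$. When $d<2k+1$, the dependence on the horizon in Theorem~\ref{thm:horizon} is therefore necessary.

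\begin{example}[ReLU networks]
Let $k=1$, $d\ge4$ and $\|f\|_\A\le1/2$. Theorem~\ref{thm:anytime} produces one sequence of directions $\theta_i$ and signs $\sigma_i$ such that
\[
\Bigl\|f-\frac1m\sum_{i=1}^m\sigma_ig_{\theta_i}\Bigr\|\le C_d\,m^{-\frac12-\frac3{2d}}\qquad\text{for all }m\ge1 .
\]
In the worst case over this ball, no network of width $m$ does better by more than a constant factor. Without the filter, the worst-case error of the same iteration has exact order $m^{-1/2}$.
\end{example}

\begin{example}[Neurons with bias]
Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $\D\subset L^2(\Omega)$ consist of the functions $\pm(\theta\cdot x+b)_+^k$ with $|\theta|=1$ and $|b|\le2$. By \cite{sx-sharp}, the set $\A$ can be covered by $2^n$ balls of radius $O(n^{-1/2-(2k+1)/(2d)})$. So \eqref{eq:entropy} holds, and Theorem~\ref{thm:horizon} gives this same rate.
\end{example}

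\section{Relation to other greedy and sparsification methods}\label{sec:related}

\paragraph{\textit{Greedy algorithms with refitting.}}
Entropy rates are known for the orthogonal greedy algorithm \cite{sx-oga,li-siegel} and for greedy kernel quadrature with optimized weights \cite{gkq}. These methods project onto the span of all selected atoms. Theorem~\ref{thm:horizon} obtains the entropy rate with coefficients that are chosen before the target is seen.

\paragraph{\textit{Lower bounds.}}
The usual lower bound for the Frank--Wolfe method uses a simplex whose dimension exceeds the number of steps \cite{jaggi}, where no good sparse approximation exists. The bound of Canon and Cullum \cite{cc} concerns line search with a solution on the boundary of a polytope. The sharp bounds for matching pursuit \cite{ks} use specially constructed dictionaries. In Theorem~\ref{thm:lower} the dictionary is the fixed set of neurons, the target has small atomic norm, and much better approximations exist.

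\paragraph{\textit{Herding.}}
With $\lambda_m=1/m$, the recursion for $w_m$ in the RGA is that of herding. Its error is $O(1/m)$ when the target is a relative interior point of $\A$ for the Hilbert norm \cite{cws}. This condition fails for compact infinite-dimensional dictionaries \cite{blo}. Our assumption $\|f\|_\A<1$ is much weaker. Fast rates are also known for special targets, such as the uniform measure on the circle \cite{wkp,denktas}, and \cite{wkp} identifies several settings in which prescribed steps outperform line search.

\paragraph{\textit{Sparsification.}}
Discrepancy methods also beat $n^{-1/2}$ with bounded or equal weights \cite{matousek,hs,dm}. They start from a measure that represents the target, or from a sample of it. The FRGA needs no such representation.

\paragraph{\textit{Potentials and designs.}}
Quadratic potentials built from an inverse covariance are familiar from the second-order perceptron \cite{ccg}. Selection by the gradient of a smooth potential is standard in online prediction \cite{cl} and in greedy approximation in Banach spaces \cite{dgds}. The covariances in Lemma~\ref{lem:design} come from the optimal-design argument of Kiefer and Wolfowitz \cite{kw}. The additional step in Theorem~\ref{thm:horizon} is \eqref{eq:switch}, in which the slack in the atomic norm pays for gradually removing the filter.

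\section{Discussion and implications}\label{sec:discussion}

\paragraph{\textit{What the filter does.}}
Each new neuron adds a mostly low-frequency perturbation to the residual. In Theorem~\ref{thm:lower}(a), the algorithm spends its steps cancelling these perturbations and overlooks an oscillating component of norm about $n^{-1/2}$. For $\D_k$, the filters of Theorem~\ref{thm:horizon} have the form $(I+MT^2)^{-1}$. They remove from the residual its ridge regression fit for the kernel $\int g_\theta(x)g_\theta(x')\,d\theta$. Since $M$ decreases during the run, high frequencies are fitted first, and low frequencies are corrected last with the smallest steps.

\paragraph{\textit{Scaling and inexact selection.}}
The upper bounds use the selection rule only through \eqref{eq:key}. They therefore hold when the oracle attains only a fraction $\nu$ of the maximal correlation, provided $\|f\|_\A\le\nu-\delta$. A general target in $\A$ is handled by rescaling. With an exact oracle, the outer weights then have $\ell^1$ norm at most $1/(1-\delta)$.

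\paragraph{\textit{Limitations.}}
We do not treat $\delta=0$. Theorem~\ref{thm:lower} does not exclude a gain for the unfiltered algorithm from irregular schedules, or on smoother classes of targets. Our bounds count neurons and oracle calls, not running time. The filters have their own cost, and selecting a neuron is computationally hard in general \cite{bach}.

\section{Conclusion}

On the Barron ball, the rate $n^{-1/2}$ of classical relaxed greedy training is sharp in every dimension. Refitting is nevertheless not needed to improve it. With a filtered residual and prescribed step sizes, the same update reaches the optimal rate for ReLU$^k$ networks and the entropy rate for general dictionaries. Without a known horizon the exponent cannot exceed one, and below that threshold equal weights are optimal for these networks.

\appendix
\section{Auxiliary results on the dictionary}\label{app}

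For $\D_k$, put $s=(d+2k+1)/2\ge1$, so that $p=d/s$ in \eqref{eq:pk}. Define $Tu=\int u(\theta)g_\theta\,d\theta$. This operator is self-adjoint on $L^2(\Sd)$, and
\[
(Tv)(\theta)=\ip v{g_\theta},\qquad \|Tv\|\le\|v\|_*\le\|v\|,\qquad \|Tu\|_\A\le\|u\|_{L^1}.
\]
By the Funk--Hecke formula, $T$ multiplies the spherical harmonics of degree $\ell$ by a number $\gamma_\ell$. The computation in \cite[Appendix D.2]{bach} gives
\begin{equation}\label{eq:eig}
|\gamma_\ell|\le C(1+\ell)^{-s}\ \text{ for all }\ell,\qquad
|\gamma_\ell|\ge c(1+\ell)^{-s}\ \text{ for }\ell\equiv k+1\pmod 2 .
\end{equation}
A \emph{test function} is a function $V\in C^\infty(\Sd)$ with $V(-\theta)=(-1)^{k+1}V(\theta)$. We write $H^r$ for the Sobolev spaces on $\Sd$.

\begin{lemma}\label{lem:test}
Let $\D=\D_k$. The following hold with constants depending only on $d$ and $k$.
\begin{enumerate}
\item[(a)] For every test function $V$ there is $v\in H$ such that $\ip v{g_\theta}=V(\theta)$ for all $\theta$, $\|v\|\asymp\|V\|_{H^s}$ and $\|v\|_\A\le C\|V\|_{H^{2s}}$.
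\item[(b)] There is $c_0\in(0,1]$ such that, for all $e\in\Sd$ and $\eta\in(0,c_0]$, some $\varphi$ satisfies \eqref{eq:phi}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only degrees $\ell\equiv k+1\pmod2$ occur in $V$. Take $v=T^{-1}V$, and use \eqref{eq:eig} together with $\|v\|_\A\le\|T^{-2}V\|$.

(b) By rotation invariance we may fix $e$. Let $\chi\ne0$ be a test function with $|\chi|\le1$, supported in $\{|\theta\cdot e|<1/2\}$. For $L\ge1$, the function $V_L(\theta)=\chi(\theta)\cos(L\,\theta\cdot e)$ is a test function with $|V_L|\le1$. Differentiation and interpolation give $\|V_L\|_{H^r}\le C_rL^r$ for $r\ge0$.

On the support of $\chi$ we have $|\nabla(\theta\cdot e)|^2\ge3/4$. By the Riemann--Lebesgue lemma, there is $L_0$ such that $\|V_L\|_{H^1}\ge cL$ for $L\ge L_0$. The interpolation inequality $\|V\|_{H^1}\le\|V\|^{1-1/s}\|V\|_{H^s}^{1/s}$ then gives $\|V_L\|_{H^s}\ge cL^s$.

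Thus the vector $v_L$ from (a) satisfies $\|v_L\|\ge cL^s$, $\|v_L\|_\A\le C_1L^{2s}$ and $\|v_L\|_*\le1$. For small $\eta$, choose $L\ge L_0$ with $C_1L^{2s}\eta=1$, and put $\varphi=\eta v_L$. Then $\|\varphi\|_\A\le1$, $\|\varphi\|_*\le\eta$, and
\[
\frac{c^2}{C_1}\,\eta\le\|\varphi\|^2\le\|\varphi\|_\A\|\varphi\|_*\le\eta .
\]
The last condition in \eqref{eq:phi} follows from the support of $\chi$.
\end{proof}

For $\D_k$, let $P_j$ be the projection onto the harmonics with $2^{-j-1}<|\gamma_\ell|\le2^{-j}$, where $j\ge0$. The atoms are orthogonal to $\ker T$, so $\sum_jP_j$ fixes them. By \eqref{eq:eig}, only degrees $\ell\le C2^{j/s}$ occur in $P_j$, so its rank is at most $C2^{jp}$. By rotation invariance, $\|P_jg_\theta\|^2$ equals its mean over $\theta$, which is $\operatorname{tr}(T^2P_j)$. Hence
\begin{equation}\label{eq:sphere-bands}
\|P_jg_\theta\|^2\le C2^{j(p-2)},\qquad \|P_jv\|\le2^{j+1}\|Tv\|\le2^{j+1}\|v\|_* .
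\end{equation}

\begin{lemma}\label{lem:design}
For every admissible pair there are positive semidefinite operators $S(M)$, $M>0$, satisfying \eqref{eq:S1}--\eqref{eq:S3}. In case \eqref{eq:pk} one can take $S(M)=MT^2$.
\end{lemma}

\begin{proof}
By convexity and homogeneity, it suffices to prove $\ip g{(I+S(M))^{-1}g}\le C_0M^{p/2-1}$ for $g\in\D$ in place of \eqref{eq:S3}.

For $S(M)=MT^2$, properties \eqref{eq:S1} and \eqref{eq:S2} are immediate. By \eqref{eq:sphere-bands},
\[
\ip g{(I+MT^2)^{-1}g}\le C\sum_{j\ge0}2^{j(p-2)}\min\{1,4^j/M\}\le CM^{p/2-1}.
\]

Now assume \eqref{eq:entropy}. For a positive Borel measure $\pi$ of mass $M$ on $\D$, let $G=\int g\otimes g\,d\pi(g)$. This is a positive semidefinite trace-class operator. Let $J(t)$ be the number of its eigenvalues that are at least $t>0$. A vector $u$ in the span of the corresponding eigenvectors can be written as $u=Gy=\int\ip yg\,g\,d\pi$ with $y$ in the same span. Therefore
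\[
\|u\|_\A\le\int|\ip yg|\,d\pi\le\sqrt{M\ip y{Gy}}\le\sqrt{M/t}\;\|u\| .
\]
So $\A$ contains a $J(t)$-dimensional ball of radius $\sqrt{t/M}$. Covering it by balls of half that radius requires at least $2^{J(t)}$ balls. Hence $J(t)\le K(4M/t)^{p/2}$ and, since $p<2$,
\[
\operatorname{tr}\bigl(G(I+G)^{-1}\bigr)=\int_0^\infty\frac{J(t)}{(1+t)^2}\,dt\le CM^{p/2}.
\]

Choose $\pi$ to maximize $\log\det(I+G)$ among measures of mass $M$. A maximizer exists because $\D$ is compact, so that these measures form a weakly compact set on which $\pi\mapsto G$ is continuous in trace norm. Differentiating toward the point mass of size $M$ at $g\in\D$ gives
\begin{equation}\label{eq:kw}
M\ip g{(I+G)^{-1}g}\le\operatorname{tr}\bigl(G(I+G)^{-1}\bigr)\le CM^{p/2}.
\end{equation}

Let $G_i$ be this operator for the mass $2^i$, $i\in\mathbb Z$, and define
\[
S(M)=\sum_{i\in\mathbb Z}\min\{1,(2^{-i}M)^2\}\,G_i .
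\]
We have $\ip v{G_iv}\le2^i\|v\|_*^2$ and $\sum_i2^i\min\{1,(2^{-i}M)^2\}\le4M$, which gives \eqref{eq:S1}. Property \eqref{eq:S2} holds term by term. Finally, $S(M)\succeq G_i$ when $M/2<2^i\le M$, so \eqref{eq:S3} follows from \eqref{eq:kw}.
\end{proof}

\begin{lemma}\label{lem:bands}
For every admissible pair there are mutually orthogonal projections $P_0,P_1,\dots$, whose sum fixes every element of $\A$, such that
\[
\|P_ju\|\le C(j+1)2^{-j(1-p/2)}\|u\|_\A,\qquad \|P_jv\|\le C2^j\|v\|_* .
\]
In case \eqref{eq:pk}, the factor $j+1$ can be omitted.
\end{lemma}

\begin{proof}
Case \eqref{eq:pk} is \eqref{eq:sphere-bands}. In general, put $G=\sum_{i\ge0}(i+1)^{-2}4^{-i}S(4^i)$. By \eqref{eq:S1}, $\ip v{Gv}\le8\|v\|_*^2$. Let $P_0$ be the spectral projection of $G$ for $(1/4,\infty)$, and let $P_j$ be the one for $(4^{-j-1},4^{-j}]$ when $j\ge1$. Then $4^{-j-1}\|P_jv\|^2\le8\|v\|_*^2$, which is the second inequality.

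The first inequality is trivial for $j=0$. For $j\ge1$, let $\Pi_j$ be the spectral projection for $[0,4^{-j}]$ and put $t=(j+1)^24^j$. Since $S(4^j)\preceq tG$, \eqref{eq:S3} gives
\[
\|\Pi_ju\|^2\le\bigl(1+(j+1)^2\bigr)\ip u{(I+tG)^{-1}u}\le C(j+1)^22^{j(p-2)}\|u\|_\A^2 .
\]
This bounds $\|P_ju\|$. Letting $j\to\infty$ also shows that $\sum_jP_ju=u$ for $u\in\A$.
\end{proof}

\end{document}
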